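# Cliques and Colorings in the Skeleton of the Clique Partitioning Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertices of the *clique partitioning polytope* $\mathcal P_n$ correspond to the partitions of an $n$-element set. Régnier and Wakabayashi determined which pairs of them are adjacent. We ask how many vertices can be pairwise adjacent, and how many colors are needed to give adjacent vertices different colors. We find the exact clique number of the skeleton of $\mathcal P_n$ for every $n\ge3$. It is asymptotic to $3^n/6$, and for $n\ge4$ we describe all maximum cliques. We also prove that the chromatic number of the skeleton is $\Theta\big(n^{-5/2}(17/4)^n\big)$.

## 1. Introduction

Clustering $n$ objects so as to minimize the total weight of the pairs placed together amounts to linear optimization over the *clique partitioning polytope* $\mathcal P_n$ (Grötschel and Wakabayashi [**4**, 1990]). Régnier [**11**, 1983] and, independently, Wakabayashi [**13**, 1989] characterized adjacency on $\mathcal P_n$ and showed that its diameter is three for $n\ge4$. The skeleton of $\mathcal P_n$ has $n^{(1-o(1))n}$ vertices, and almost all pairs of them are adjacent (see Section 2). It is therefore natural to ask how large a complete subgraph it contains. The adjacency criterion shows at once that the $2^{n-1}$ partitions with at most two classes are pairwise adjacent. We know of no earlier improvement of this bound, and of no earlier exponential upper bound.

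In Section 3 we determine the clique number of the skeleton for every $n\ge3$, and all maximum cliques for $n\ge4$. The answer is asymptotic to $3^n/6$, which is also the asymptotic number of comparisons made by dynamic programming for the clustering problem. In Section 4 we determine the chromatic number up to a constant factor. It has order $n^{-5/2}(17/4)^n$, and this order is forced by partitions into seventeen classes of equal size. Earlier work on the same questions for other polytopes is discussed in Section 5.

## 2. Definitions and Notation

We write $[U,E]$ for the graph with node set $U$ and edge set $E$. Given a partition of a finite set $U$ into nonempty *classes*, the set $A$ of all edges $uv$ with $u$ and $v$ in the same class is called a *clique partitioning*. We identify $A$ with the partition. A *bipartition* has exactly two classes, a *tripartition* has exactly three, and the *trivial* partition has one. A partition $A$ *refines* $B$ if $A\subseteq B$.

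Throughout, $V=\{1,\dots,n\}$ and

$$\mathcal P_n:=\operatorname{conv}\{x^A : A \text{ a partition of } V\},$$

where $x^A$ is the incidence vector of the edge set $A$. The polytope of any other node set is defined in the same way. Two partitions of the same set are *adjacent* if their incidence vectors are the ends of a 1-dimensional face of its polytope. The resulting graph on the partitions of $V$ is the *skeleton* $G(\mathcal P_n)$.

To avoid two meanings of the word "clique", we call a family of pairwise adjacent partitions *complete*. A family of pairwise nonadjacent partitions is *stable*. We denote the clique number and the chromatic number of $G(\mathcal P_n)$ by $\omega(\mathcal P_n)$ and $\chi(\mathcal P_n)$.

Our starting point is the following criterion (Régnier [**11**, 1983]; Wakabayashi [**13**, 1989, Theorem 3.1]).

**Theorem 2.1.** *Distinct partitions $A$ and $B$ of $U$ are adjacent if and only if the edges of $A\triangle B$ form a connected graph and, in case one of the partitions refines the other, no class of the coarser one contains more than two classes of the finer one.*

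We say that $A$ *splits at* $S\subseteq U$ if $S$ is a union of classes of $A$. These classes then form a partition $A|S$ of $S$. A *common split* of $A$ and $B$ is a set $S$ with $\emptyset\ne S\ne U$ at which both split. We shall use the criterion in the following form.

**Lemma 2.2.** *Let $A$ and $B$ be distinct partitions of $U$.*

(i) *Let $S$ be a common split and $T=U\setminus S$. Then $A$ and $B$ are adjacent if and only if their restrictions are equal on one of $S,T$ and adjacent on the other.*

(ii) *If $A$ and $B$ are nontrivial and have no common split, then they are adjacent.*

(iii) *The neighbors of the trivial partition are exactly the bipartitions.*

**Proof:** The partitions splitting at $S$ are the vertices of the face on which all coordinates between $S$ and $T$ vanish. This face is the product of the polytopes of $S$ and $T$, which gives (i). Statement (iii) follows directly from Theorem 2.1.

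In (ii), neither partition refines the other, since a class of the coarser one would be a common split. The graph $[U,A\cup B]$ is connected, since otherwise one of its components would give a common split. Let $uv\in A\cap B$, and let $X$ and $Y$ be the classes of $A$ and $B$ containing $u$ and $v$. As there is no common split, $X\neq Y$. For $w\in X\triangle Y$, both $uw$ and $vw$ lie in $A\triangle B$. Hence $[U,A\triangle B]$ is also connected, and Theorem 2.1 applies. ∎

Pittel [**10**, 2000] proved that two independent, uniformly random partitions of $V$ have no common split with probability tending to 1. By (ii), the edge density of $G(\mathcal P_n)$ tends to 1.

## 3. The Clique Number of the Skeleton of $\mathcal P_n$

A *selection* is a family $\mathcal F$ of subsets of $V$ which contains exactly one set from each complementary pair. It is a *minority selection* if all its members have size at most $n/2$. Let $\mathcal T(\mathcal F)$ be the set of tripartitions of $V$ whose three classes belong to $\mathcal F$, and put

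$$\mathcal K(\mathcal F):=\mathcal T(\mathcal F)\cup\{\text{all bipartitions of }V\}.$$

**Theorem 3.1.** *For every $n\ge3$,*

$$\omega(\mathcal P_n)=\frac{3^{n-1}+2^n-3}{2}-\frac14\sum_{j=1}^{n-1}\binom nj\,2^{\min(j,\,n-j)}.$$

*For $n\ge4$, the complete families of maximum size are exactly the families $\mathcal K(\mathcal M)$, where $\mathcal M$ is a minority selection.*

**Proof:** (a) We show first that $\mathcal K(\mathcal F)$ is complete for every selection $\mathcal F$. Let $A$ and $B$ be distinct members. By Lemma 2.2(ii) we may assume that they have a common split $S$, and by passing to the complement we may take $S\in\mathcal F$.

Put $T=V\setminus S$. Since $A$ has at most three classes, $S$ or $T$ is one of them. If $T$ is, then $A$ is a bipartition, because $T\notin\mathcal F$. So in either case $S$ is a class of $A$, and likewise of $B$. Thus $A|T$ and $B|T$ are distinct partitions with at most two classes. They are adjacent by Lemma 2.2(ii) or (iii), and so $A$ and $B$ are adjacent by Lemma 2.2(i).

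(b) Next we maximize $|\mathcal T(\mathcal F)|$. For $\emptyset\ne S\ne V$, exactly $2^{|S|-1}-1$ tripartitions have $V\setminus S$ as a class. There are $(3^{n-1}-2^n+1)/2$ tripartitions in all, and none has two classes of size at least $n/2$. Hence, for every minority selection $\mathcal M$, the size of $\mathcal T(\mathcal M)$ is

$$\begin{aligned}\tau_n&:=\frac{3^{n-1}-2^n+1}{2}-\sum_{\emptyset\neq S\in\mathcal M}\big(2^{|S|-1}-1\big)\\&\phantom{:}=\frac{3^{n-1}-1}{2}-\frac14\sum_{j=1}^{n-1}\binom nj2^{\min(j,\,n-j)}.\end{aligned}$$

The number in the theorem is $2^{n-1}-1+\tau_n=|\mathcal K(\mathcal M)|$.

Call a tripartition *balanced* if all its classes have size less than $n/2$. For $1\le u<n/2$, let $b(u)$ be the number of balanced tripartitions having a given $u$-set as a class.

**Claim 1.** We have $b(u)>0$ for $2\le u<n/2$. Put $\rho(u):=(2^{u-1}-1)/b(u)$ for these $u$, and $\rho(1):=0$. Then every balanced tripartition $\{X,Y,Z\}$ satisfies

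$$\rho(|X|)+\rho(|Y|)+\rho(|Z|)\le1,$$

and the inequality is strict if $n\ne6$.

[Proof of Claim 1]. Let $2\le u<n/2$. Denote by $\nu(w,u)$ the number of sequences in $\{-1,1\}^w$ whose sum has absolute value less than $u$. For $w=n-u$, these sequences describe the ordered divisions of a $w$-set into two parts of size less than $n/2$. Therefore $2b(u)=\nu(n-u,u)$.

Appending $(1,-1)$ or $(-1,1)$ shows that $\nu(w+2,u)\ge2\nu(w,u)$. Moreover,

$$\begin{aligned}\nu(u+1,u)&=2^{u+1}-2>2(2^u-2),\\ \nu(u+2,u)&=2^{u+2}-2-2(u+2)=3(2^u-2)+(2^u-2u).\end{aligned}$$

In particular $b(u)>0$.

If $n=2m+1$, the first line gives $\rho(m)<1/2$, and $\rho(u)<1/4$ for $u<m$. When two of $X,Y,Z$ have size $m$, the third is a singleton and the sum is less than $1/2+1/2$. Otherwise the sum is less than $1/2+1/4+1/4$.

If $n$ is even, the second line gives $\rho(u)\le1/3$. Equality requires $u=2$ and $n-u=u+2$, that is, $n=6$. This proves Claim 1.

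**Claim 2.** Every selection $\mathcal F$ satisfies $|\mathcal T(\mathcal F)|\le\tau_n$. If equality holds, then $\mathcal F$ contains every set $S$ with $2\le|S|<n/2$.

[Proof of Claim 2]. Let $\mathcal M$ be the minority selection with the same sets of size $n/2$ as $\mathcal F$. Let $\mathcal R$ consist of the nonempty sets of size less than $n/2$ which are not in $\mathcal F$. Let $\mathcal L$ consist of the balanced tripartitions with a class in $\mathcal R$. Each member of $\mathcal T(\mathcal F)\setminus\mathcal T(\mathcal M)$ has a class $V\setminus S$ with $S\in\mathcal R$. Hence, by double counting and Claim 1,

$$\begin{aligned}|\mathcal T(\mathcal F)\setminus\mathcal T(\mathcal M)|&\le\sum_{S\in\mathcal R}\big(2^{|S|-1}-1\big)=\sum_{A\in\mathcal L}\ \sum_{\substack{S\in\mathcal R\\ S\text{ a class of }A}}\rho(|S|)\\&\le|\mathcal L|\le|\mathcal T(\mathcal M)\setminus\mathcal T(\mathcal F)|.\end{aligned}\tag{1}$$

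This gives $|\mathcal T(\mathcal F)|\le\tau_n$.

Suppose that equality holds throughout (1) and that $\{X,Y,Z\}\in\mathcal L$. Its inner sum in (1) must equal 1. So $n=6$, and $X,Y,Z$ are 2-sets which all belong to $\mathcal R$. Write $Z=\{z,z'\}$. One of the complementary sets $X\cup\{z\}$ and $Y\cup\{z'\}$ belongs to $\mathcal M$, say the first. Then $\{X\cup\{z\},Y,\{z'\}\}$ lies in $\mathcal T(\mathcal M)\setminus\mathcal T(\mathcal F)$ but not in $\mathcal L$, a contradiction.

Thus equality forces $\mathcal L=\emptyset$. Since $b(u)>0$ for $2\le u<n/2$, the family $\mathcal R$ then contains only singletons. This proves Claim 2.

(c) Now let $\mathcal K$ be any complete family. If it contains the trivial partition, then $|\mathcal K|\le2^{n-1}$ by Lemma 2.2(iii). We have $\tau_3=1$ and $\tau_4=3$. For $n\ge5$ we have $\tau_n\ge2$, since the tripartitions with class sizes as equal as possible are balanced. So such a family satisfies the required bound, and is not maximum when $n\ge4$. From now on we assume that $\mathcal K$ does not contain the trivial partition.

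Call $S\subseteq V$ *rigid* if all members of $\mathcal K$ which split at $S$ have the same restriction to $S$. Sets with at most one node are rigid.

**Claim 3.** Of any two complementary sets $S$ and $T$, at least one is rigid.

[Proof of Claim 3]. We may assume that both sets are nonempty. Suppose that $A,B\in\mathcal K$ split at $S$ and $A|S\ne B|S$. By Lemma 2.2(i), $A|T=B|T$. Any $D\in\mathcal K$ splitting at $S$ differs on $S$ from at least one of $A$ and $B$, and hence agrees with both on $T$. So $T$ is rigid, which proves Claim 3.

Since $n\ge3$, we can therefore fix a selection $\mathcal F$ of rigid sets which contains $\emptyset$ and all singletons. Let $\mathcal K_1$ consist of the members of $\mathcal K$ having a class outside $\mathcal F$, and put $\mathcal K_2:=\mathcal K\setminus\mathcal K_1$.

If $W\notin\mathcal F$, then $V\setminus W$ is rigid, so at most one member of $\mathcal K$ has $W$ as a class. The case $W=V$ does not occur. Therefore

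$$|\mathcal K_1|\le2^{n-1}-1.\tag{2}$$

**Claim 4.** Every $A\in\mathcal K_2$ refines a member of $\mathcal T(\mathcal F)$. If $A$ has at least four classes, it refines at least two members.

[Proof of Claim 4]. Choose a class $X$ of $A$. Among the members of $\mathcal F$ which contain $X$ and at which $A$ splits, let $S$ be maximal. Then $S\ne V$. Let $W$ be any class of $A$ outside $S$. By maximality $S\cup W\notin\mathcal F$, so $T:=V\setminus(S\cup W)$ belongs to $\mathcal F$. The set $T$ is nonempty, because $S$ and $W$ both belong to $\mathcal F$ and so are not complementary. Thus $A$ refines $\{S,W,T\}\in\mathcal T(\mathcal F)$.

Suppose that $A$ has at least four classes. Repeat the construction with $W$ in place of $X$, obtaining a maximal set $S'\supseteq W$. If $S'\ne W$, the new tripartition differs from the first. If $S'=W$, there are at least three choices for the second class, and they give distinct tripartitions. This proves Claim 4.

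A member of $\mathcal T(\mathcal F)$ is refined by at most one member of $\mathcal K$, since its three classes are rigid. Claims 4 and 2 now give

$$|\mathcal K_2|\le|\mathcal T(\mathcal F)|\le\tau_n.\tag{3}$$

Adding (2) and (3), and using (a), we obtain $\omega(\mathcal P_n)=2^{n-1}-1+\tau_n$.

(d) Finally, let $n\ge4$ and let $\mathcal K$ be maximum. Then equality holds in (3). By Claim 2 and the choice of $\mathcal F$, every set of size less than $n/2$ belongs to $\mathcal F$, so $\mathcal F$ is a minority selection. By Claim 4, no member of $\mathcal K_2$ has four or more classes. Hence $\mathcal K_2=\mathcal T(\mathcal F)$.

Let $A\in\mathcal K_1$ have a class $W\notin\mathcal F$, and put $S=V\setminus W$. If $|S|\ge2$, then $S$ is a class of some member of $\mathcal T(\mathcal F)$. For $|S|<n/2$ this follows from $b(|S|)>0$, and for $|S|=n/2$ we may divide $W$ into any two nonempty parts. That member belongs to $\mathcal K$ and $S$ is rigid, so $A|S$ is trivial. The same is clear if $|S|=1$.

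Thus $A$ is a bipartition. We conclude that $\mathcal K\subseteq\mathcal K(\mathcal F)$, and maximality gives equality. ∎

For $n=3,\dots,8$ the clique numbers are $4,\ 10,\ 30,\ 76,\ 238,\ 652$. The sum in Theorem 3.1 is at most $2^{3n/2}$. Also, for even $n\ge4$, a set of size $n/2$ belongs to a minority selection $\mathcal M$ exactly when it is a class of a member of $\mathcal T(\mathcal M)$. This gives the following

**Corollary 3.2.** *We have $\omega(\mathcal P_n)=3^n/6+O(2^{3n/2})$. For odd $n\ge5$ the skeleton has a unique maximum clique. For even $n\ge4$ it has exactly $2^{\frac12\binom n{n/2}}$ maximum cliques.*

## 4. The Chromatic Number of the Skeleton of $\mathcal P_n$

Clique numbers of skeletons are often bounded by exhibiting a coloring, as Nikolaev [**9**, 2024] does for cut polytopes of sparse graphs. The next theorem shows that for $\mathcal P_n$ no coloring gives even the correct exponential rate.

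The upper bound uses two known devices. One is the coloring of a Cartesian product of graphs by modular sums (Sabidussi [**12**, 1957]). The other is recursive halving, which Kane, Lovett and Rao [**7**, 2017, Appendix A] combined with modular sums to construct stable sets on the Birkhoff polytope. Here a partition can only be divided along its classes. The main task is to account for the resulting imbalance.

**Theorem 4.1.** *There are constants $c,C>0$ such that, for every $n\ge2$,*

$$c\,n^{-5/2}\Big(\frac{17}4\Big)^n\le\chi(\mathcal P_n)\le C\,n^{-5/2}\Big(\frac{17}4\Big)^n.$$

**Proof:** (a) We begin with the lower bound. By Lemma 2.2(i), $G(\mathcal P_{n+1})$ contains a copy of $G(\mathcal P_n)$. After adjusting $c$, it is therefore enough to treat $n=17m$.

For $1\le k\le17$, a set $U$ of $km$ nodes has

$$N_k:=\frac{(km)!}{(m!)^k\,k!}$$

partitions into $k$ classes of size $m$. Let $\alpha_k$ be the largest size of a stable family of such partitions. Then $N_1=\alpha_1=1$ and $\chi(\mathcal P_n)\ge N_{17}/\alpha_{17}$.

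**Claim 1.** For each $2\le k\le17$ there is an integer $j$ with $k/2\le j<k$ such that

$$\frac{N_k}{\alpha_k}\ge4^{-k}\binom{km}{jm}\frac{N_j}{\alpha_j}.$$

[Proof of Claim 1]. Take a stable family $\mathcal I$ of size $\alpha_k$ and fix $A\in\mathcal I$. Every member of $\mathcal I$ has a common split with $A$. This is clear for $A$ itself, and follows from Lemma 2.2(ii) for the others. Passing to the complement if necessary, we may require the split to contain at least half of the classes of $A$.

There are fewer than $2^k$ such sets. Hence at least $2^{-k}\alpha_k$ members of $\mathcal I$ split at one set $S$ of size $jm$, where $k/2\le j<k$. Group these members by their restriction to $U\setminus S$. There are at most $N_{k-j}$ groups. Within each group the restrictions to $S$ are distinct and form a stable family, by Lemma 2.2(i). Thus $\alpha_k\le2^kN_{k-j}\alpha_j$. Since

$$\frac{N_k}{N_jN_{k-j}}=\binom{km}{jm}\Big/\binom kj\ge2^{-k}\binom{km}{jm},$$

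Claim 1 follows.

Iterating Claim 1 gives integers $17=k_1>k_2>\dots>k_r=1$ with $k_i\le2k_{i+1}$. In particular $r\ge6$. Put $d_i:=k_i-k_{i+1}$ for $i<r$, and $d_r:=1$. Then $\sum d_i=17$ and $\sum k_i\le153$, so

$$\chi(\mathcal P_n)\ge4^{-153}\,\frac{(17m)!}{(d_1m)!\cdots(d_rm)!}.\tag{4}$$

**Claim 2.** For $\ell=1,\dots,5$, the sum of the $\ell$ largest $d_i$ is at most $8,12,14,15,16$, respectively.

[Proof of Claim 2]. Since $d_r=1$, we can choose the index set $J$ of the $\ell$ largest terms inside $\{1,\dots,r-1\}$. Downward induction on $i$ gives

$$k_i\le2^{|J\cap\{i,\dots,r\}|}\sum_{j\ge i,\ j\notin J}d_j.$$

Here we use $k_i\le2k_{i+1}$ when $i\in J$, and $k_i=k_{i+1}+d_i$ otherwise. Taking $i=1$, we get $\sum_{j\in J}d_j\le17-\lceil17/2^\ell\rceil$, which proves Claim 2.

Claim 2 says that $(d_1,\dots,d_r)$ is majorized by $(8,4,2,1,1,1,0,\dots,0)$. If one vector is majorized by another, then the sum of a convex function over its entries is at most the corresponding sum for the other (Hardy, Littlewood and Pólya [**5**, 1952, Theorem 108]). Apply this to $x\mapsto\log\Gamma(xm+1)$. From (4) we obtain

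$$\chi(\mathcal P_n)\ge4^{-153}\,\frac{(17m)!}{(8m)!\,(4m)!\,(2m)!\,(m!)^3}.$$

Since $8^8\,4^4\,2^2=4^{17}$, Stirling's formula shows that the right side has order $m^{-5/2}(17/4)^{17m}$. This completes part (a).

(b) We now construct a coloring. Call an ordered partition $(T_1,\dots,T_r)$, with class sizes $t_1,\dots,t_r\ge1$, *admissible* if

$$t_j\ge(t_{i+1}+\dots+t_r)-t_i\qquad\text{for all }1\le i<j\le r.\tag{5}$$

Deleting the first class preserves admissibility. Let $a_r(n)$ be the number of admissible ordered partitions of an $n$-set into $r$ classes.

**Claim 3.** $\chi(\mathcal P_n)\le\sum_{r=1}^na_r(n)$.

[Proof of Claim 3]. For $n,m\ge1$, let $g(n,m)$ be the chromatic number of the subgraph of $G(\mathcal P_n)$ induced by the partitions whose classes all have size at least $m$. Let $a(n,m)$ be the number of admissible ordered partitions of an $n$-set whose classes all have size at least $m$. We prove that $g(n,m)\le a(n,m)$ for all $m$, by induction on $n$. The claim is the case $m=1$.

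Both numbers vanish when $n<m$, so let $n\ge m$. Put $m_t:=\max(m,n-2t)$. Choosing the first class and using (5), we find

$$a(n,m)=1+\sum_{t=m}^{n-1}\binom nt\,a(n-t,m_t).\tag{6}$$

Let $A$ be a nontrivial partition whose classes have size at least $m$. Assign to $A$ a bipartition $\{S,T\}$ which it refines, chosen so that $\big||S|-|T|\big|$ is minimum. Every class of $A$ in $S$ has size at least $|S|-|T|$, since moving a smaller class to $T$ would reduce the difference. Thus the classes of $A|S$ have size at least $m_{|T|}$. By symmetry, those of $A|T$ have size at least $m_{|S|}$.

Fix a bipartition $\{S,T\}$ assigned to some partition, and put

$$p:=\max\big\{g(|S|,m_{|T|}),\ g(|T|,m_{|S|})\big\}.$$

There are proper colorings $\varphi$ and $\psi$, with values in $\mathbf Z/p\mathbf Z$, of the partitions of $S$ and of $T$ satisfying these size bounds. Give each $A$ assigned to $\{S,T\}$ the color $\varphi(A|S)+\psi(A|T)$. By Lemma 2.2(i), two adjacent such partitions differ in exactly one summand, so their colors differ.

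Use disjoint sets of colors for different bipartitions, and one further color for the trivial partition. Bounding each maximum by a sum gives

$$g(n,m)\le1+\sum_{t=m}^{n-1}\binom nt\,g(n-t,m_t).$$

Comparison with (6) completes the induction and proves Claim 3.

(c) It remains to count admissible ordered partitions. For $r\ge2$ put

$$q_r:=\frac{2^{r-2}+1}{2^{r-1}+1}.$$

This sequence is decreasing, and $q_3=3/5$, $q_4=5/9$, $q_5=9/17$, $q_6=17/33$.

**Claim 4.** Let $r\ge2$.

1. If the class sizes $t_1,\dots,t_r$ of an admissible ordered partition are all at least a real number $y$, then $t_i\ge2^{r-i-2}y$ for $i\le r-2$, and $\sum t_i\ge(2^{r-2}+1)y$.
2. In an admissible ordered partition of an $n$-set into $r+1$ classes, the last $r$ classes contain at most $q_rn$ nodes.

[Proof of Claim 4]. Taking $j=r$ in (5) gives $t_i\ge t_{i+1}+\dots+t_{r-1}$, and the first statement follows by downward induction. For the second, let the last $r$ classes contain $s$ nodes. By (5), each has size at least $2s-n$. The first statement gives $s\ge(2^{r-2}+1)(2s-n)$, that is, $s\le q_rn$. This proves Claim 4.

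Choosing the union of the last $r$ classes, we obtain

$$a_{r+1}(n)\le\sum_{1\le s\le q_rn}\binom ns a_r(s).$$

Consequently, for $r\ge2$, $K>0$ and $\beta\ge1$,

$$a_r(s)\le K\beta^s\ \text{ for all }s\quad\Longrightarrow\quad a_{r+1}(n)\le K(2\beta^{q_r})^n\ \text{ for all }n.\tag{7}$$

*Case 1. $r\le5$.* For $r\le4$ we have $a_r(n)\le r^n\le4^n$. Starting from $a_3(n)\le3^n$ and applying (7) twice gives $a_5(n)\le(2^{14/9}3^{1/3})^n$. This base is less than $17/4$, because

$$2^{14}\,3^3=442368<452376<(17/4)^9.$$

*Case 2. $r=6$.* Let $t_1,\dots,t_6$ be admissible class sizes with sum $n$, and put $s_i:=t_{i+1}+\dots+t_6$. By Claim 4 we can write

$$t_1=\frac{8n}{17}+\delta,\qquad s_1=\frac{9n}{17}-\delta,\qquad\text{with }\delta\ge0.$$

By (5), each of $t_2,\dots,t_6$ is at least $y:=s_1-t_1=n/17-2\delta$. By Claim 4 they are at least $4y,2y,y,y,y$, respectively. Their total excess over these bounds is $s_1-9y=17\delta$. So for a given $t_1$ there are at most $(17\delta+1)^4$ possible size sequences.

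Claim 4 also gives $s_2\le5s_1/9$ and $s_3\le3s_2/5\le s_1/3$. Therefore

$$3t_1+2t_2+t_3=3n-(s_1+s_2+s_3)\ge3n-\frac{17}9s_1\ge2n+\delta.\tag{8}$$

Consider the multinomial distribution with $n$ trials and probabilities $(p_1,\dots,p_6)=\frac1{17}(8,4,2,1,1,1)$. All its point probabilities are at most $C_1n^{-5/2}$, for an absolute constant $C_1$. Indeed, each is a product of six Poisson probabilities with means $np_i$, divided by $e^{-n}n^n/n!$. By Stirling's formula, each of the six factors is $O(n^{-1/2})$ uniformly, and the divisor has order $n^{-1/2}$. Using (8), we get

$$\frac{n!}{t_1!\cdots t_6!}\le C_1n^{-5/2}\,\frac{17^n}{2^{3t_1+2t_2+t_3}}\le C_1n^{-5/2}\Big(\frac{17}4\Big)^n2^{-\delta}.$$

The possible values of $\delta$ are nonnegative and differ by integers. Hence $\sum_\delta(17\delta+1)^42^{-\delta}$ is bounded independently of $n$. It follows that, for an absolute constant $C_2$,

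$$a_6(n)\le C_2\,n^{-5/2}(17/4)^n\qquad\text{for all }n\ge1.$$

*Case 3. $r\ge7$.* Put $\gamma:=2(17/4)^{17/33}$. The inequality $\gamma<17/4$ is equivalent to $(17/16)^{16}>2$, which holds by the binomial theorem. Case 2 gives $a_6(n)\le C_2(17/4)^n$, and $q_r\le17/33$ for $r\ge6$. Applying (7) repeatedly with $\beta=17/4$ therefore gives $a_r(n)\le C_2\gamma^n$ for every $r\ge7$. These terms contribute at most $C_2n\gamma^n$ in total.

The contributions of Cases 1 and 3 are exponentially smaller than $(17/4)^n$. Claim 3 and Case 2 now give the upper bound. ∎

Combining the two theorems, we obtain

**Corollary 4.2.** *The ratio $\chi(\mathcal P_n)/\omega(\mathcal P_n)$ is $\Theta\big(n^{-5/2}(17/12)^n\big)$.*

**Remark 4.3.** The number 17 comes from rounding. When $k=2^\ell+1$ equal classes are halved repeatedly, each time keeping the larger part, every division but the last is uneven. The pieces have relative sizes $2^{\ell-1},\dots,2,1,1,1$. For $k=5,9,17,33$, the corresponding multinomial coefficients grow with bases approximately $3.79$, $4.17$, $4.25$ and $4.21$. Parts (b) and (c) show that no other choice of class sizes, equal or not, requires a larger base than $k=17$.

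## 5. Concluding Remarks

The skeleton of the cut polytope of the complete graph on $n$ nodes is complete (Barahona and Mahjoub [**1**, 1986]), so both parameters equal $2^{n-1}$ there. Nikolaev [**9**, 2024] bounds the clique number for cut polytopes of several other classes of graphs. The closest work to ours concerns the Birkhoff polytope, where adjacency is also a connectivity condition. Its stable sets were studied by Kane, Lovett and Rao [**7**, 2017] and by Coregliano and Jeronimo [**3**, 2022]. Huang, Li, Swartz and Sze [**6**, 2022] studied both its stable sets and its cliques. The upper and lower bounds in those three papers differ by at least exponential factors.

The clique number has an algorithmic meaning due to Bondarenko [**2**, 1983]. Every linear decision tree of *direct type* for optimizing over a polytope has depth at least the clique number of the skeleton minus one. Maksimenko [**8**, 2014] gives the definition and discusses the limitations of this model. For $\mathcal P_n$, the bound is $(1-o(1))3^n/6$ by Corollary 3.2.

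This may be compared with dynamic programming (cf. Yeh [**14**, 1986]). One finds an optimal partition of a set $S$ by comparing the $2^{|S|-1}$ choices for the class of its least node. This is needed for $S=V$ and for the nonempty subsets of $V\setminus\{1\}$, and takes $(3^{n-1}-1)/2$ comparisons in all. Thus no decision tree of direct type improves on even the leading constant of this count.

Theorem 4.1 determines $\chi(\mathcal P_n)$ only up to a constant factor. We have not tried to optimize the constants, and we leave the exact value open.

## References

1. Barahona, F., Mahjoub, A.R. [1986], *On the cut polytope*, Mathematical Programming **36** (1986), 157–173.
2. Bondarenko, V.A. [1983], *Nonpolynomial lower bounds for the complexity of the traveling salesman problem in a class of algorithms*, Automation and Remote Control **44** (1983), 1137–1142.
3. Coregliano, L.N., Jeronimo, F.G. [2022], *Tighter bounds on the independence number of the Birkhoff graph*, European Journal of Combinatorics **105** (2022).
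4. Grötschel, M., Wakabayashi, Y. [1990], *Facets of the clique partitioning polytope*, Mathematical Programming **47** (1990), 367–387.
5. Hardy, G.H., Littlewood, J.E., Pólya, G. [1952], "Inequalities," 2nd edition, Cambridge University Press, Cambridge, 1952.
6. Huang, Z., Li, C.-K., Swartz, E., Sze, N.-S. [2022], *Cliques and independent sets of the Birkhoff polytope graph*, arXiv:2212.12655.
7. Kane, D., Lovett, S., Rao, S. [2017], *The independence number of the Birkhoff polytope graph, and applications to maximally recoverable codes*, arXiv:1702.05773.
8. Maksimenko, A. [2014], *Complexity of LP in terms of the face lattice*, arXiv:1410.7082.
9. Nikolaev, A.V. [2024], *On 1-skeleton of the cut polytopes*, arXiv:2402.13591.
10. Pittel, B. [2000], *Where the typical set partitions meet and join*, Electronic Journal of Combinatorics **7** (2000), R5.
11. Régnier, S. [1983], reports from 1971–1975, reprinted in Mathématiques et Sciences Humaines **82** (1983), as cited in [**13**, 1989].
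12. Sabidussi, G. [1957], *Graphs with given group and given graph-theoretical properties*, Canadian Journal of Mathematics **9** (1957), 515–525.
13. Wakabayashi, Y. [1989], *Adjacency of vertices on the clique partitioning polytope*, Scientia, Series A: Mathematical Sciences **3** (1989), 111–119.
14. Yeh, D.Y. [1986], *A dynamic programming approach to the complete set partitioning problem*, BIT **26** (1986), 467–474.
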